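# Online Sparsifying Transform Learning: Global Guarantees and the Approximation Threshold $e$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online sparsifying transform learning is known to converge to stationary points of its non-convex cost, but that theory does not compare these points with the global minimum. We determine how close an efficient learner can come when nothing is assumed about the data. For every distribution of unit-norm signals in $\mathbb R^n$, we learn a square transform whose scale-free cost is within a factor $e+\varepsilon$ of the global optimum at sparsity $s$, using $s+O(\sqrt{s\log s})$ coefficients. For fixed accuracy and regularization strength, the running time is $s^{O(s)}\mathrm{poly}(n)$. When seeded with this transform, the standard online algorithm keeps the guarantee at all later times. A second algorithm, polynomial for fixed $s$, attains the same constant on arbitrary streams while choosing each transform before its signal arrives. The constant $e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $m$ rows and essentially the same fraction of nonzero coefficients, the factor improves to $e^{n/m}$.**

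***Index Terms*—Sparsifying transforms, Online learning, Global guarantees, Regret, Volume sampling, Hardness of approximation.**

## I. Introduction

This paper asks how good a transform an online learner can be guaranteed to find. We first recall what is known, and then describe the problems and the methods.

### A. Background and Contributions

Ravishankar and Bresler [1] analyzed the online transform learning algorithm of [2]. For independent signals with a density, and under a spectral nondegeneracy condition, they proved convergence to the stationary points of the expected cost. Mairal et al. [3] had proved a result of the same kind for synthesis dictionaries. Neither result bounds the gap to the global minimum.

Recovery guarantees are available under generative models. Alternating minimization converges locally to a generating transform or dictionary [4], [5], and complete dictionaries can be recovered globally when the coefficients are random [6], [7].

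For arbitrary data, the closest published results concern other objectives. Hazan and Ma [8] use improper decoders. Bhaskara and Tai [9] obtain an additive guarantee in fully polynomial time, with order $s^2$ times more atoms and order $s^2$ coefficients. Dexter et al. [10] give an approximation scheme that is polynomial when the number of atoms is constant. A square transform has $n$ rows, so it is outside that regime.

We work with the cost of [1] itself, and make three contributions.

1. We give a factor-$e$ global guarantee for every signal distribution. The transform is square, the sparsity is $(1+o(1))s$, and the exponent of $n$ in the running time is an absolute constant. The guarantee passes to the algorithm of [1] by seeding.
2. We obtain the same constant for sequential prediction on arbitrary streams.
3. We prove a matching lower bound, which identifies $e$ as the approximation threshold of both problems.

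The constant comes from the log-determinant regularizer. It also appears in Nikolov's algorithm for selecting, from an explicit list, vectors of maximum determinant [11]. In our problem there is no list. Finding even one good row is a non-convex problem, and the rows are coupled by a separate sparsity constraint for each signal.

### B. Problem Formulations

Let $H_s$ keep $s$ entries of largest magnitude, or all entries if there are fewer than $s$. For a unit vector $y\in\mathbb R^n$ and $W\in\mathbb R^{m\times n}$, put

$$\mathrm{err}_s(y,W)=\|Wy-H_s(Wy)\|_2^2,\qquad u_s(y,W)=\mathrm{err}_s(y,W)+\lambda v(W), \tag{1}$$

where $v(W)=\|W\|_F^2-\frac12\log\det W^\top W$. For $m=n$ this is the loss of [1], with $\lambda=\lambda_0$. We study two problems.

**(P1)** Given independent samples of $y$, compete with $g_s^*=\min_{W\in\mathbb R^{n\times n}}g_s(W)$, where $g_s(W)=\mathbb E\,u_s(y,W)$.

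**(P2)** On an arbitrary stream, choose $W_t$ before seeing $y_t$, and compete with the best square transform in hindsight.

At sparsity $S$, the algorithm analyzed in [1] is

$$x_t=H_S(\hat W_{t-1}y_t),\qquad \hat W_t\in\arg\min_{W\in\mathbb R^{n\times n}}\ \frac1t\sum_{j\le t}\|Wy_j-x_j\|_2^2+\lambda v(W). \tag{2}$$

### C. Algorithms

Both of our algorithms replace the $n$ rows of a transform by a weighted collection of total weight $n$. The cost has a convex relaxation in these weights. We balance the collection by a linear change of variables and then draw rows by volume sampling. The rounding builds on [11], [13], [14]. The balancing step is Tyler's iteration [15] for a functional studied by Barthe [16].

For (P1), the collection is built by Wynn's greedy design method [17]. Each new row is found by an Oja-type filter [18], which succeeds when its samples avoid the few signals that use the row. The idea of repeating until a sample avoids the outliers is that of RANSAC [19].

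For (P2), the weights come from experts indexed by the mistakes of a linear predictor, as in [20]. The lower bound uses a geometric version of Feige's partition systems [21].

## II. Notations and Assumptions

### A. Notations

The regularization strength is $\rho=n\lambda$, and $\varepsilon$ is an accuracy parameter. The learned transform has $m\ge n$ rows and uses

$$S=\left\lceil s'+\sqrt{2s'\Lambda}+2\Lambda\right\rceil,\qquad s'=\frac{sm}{n},\qquad \Lambda=\log\frac{s}{\varepsilon\rho} \tag{3}$$

coefficients. We also set

$$r=\frac{s}{\varepsilon\rho}\log\frac1{\varepsilon^2\rho},\qquad \delta=\frac{\varepsilon\lambda}{2n},\qquad \mathcal X=\{X:\ X\succeq\delta I,\ \operatorname{tr}X\le1\}.$$

The letter $C$ denotes an absolute constant. We use the bound $v(W)\ge\frac12\|W\|_F^2$ and, for integers $0\le k\le h$, the bound

$$\prod_{0\le i<k}(1-i/h)\ge e^{-k^2/h}. \tag{4}$$

The latter follows from $\int_0^x-\log(1-t)\,dt=x+(1-x)\log(1-x)\le x^2$.

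### B. Assumptions

**(A1) Normalization.** Signals have unit norm.

**(A2) Exact Computation.** Running times count real arithmetic operations, including elementary functions and symmetric eigendecompositions. As in [1], rounding errors are not tracked.

**(A3) Parameter Range.** We take $1\le s\le n$, $0<\lambda\le1$ and $0<\varepsilon\le\min(1/2,1/\rho)$.

No density, spectral gap, sparse generative model or good initialization is assumed.

### C. Scale-Free Transform Learning Cost

Define

$$D_s(W)=\frac{\mathbb E\,\mathrm{err}_s(y,W)+\lambda\|W\|_F^2}{(\det W^\top W)^{1/n}},$$

and let $D_s^*$ be its minimum over square matrices. Minimizing over one scalar gives

$$\min_{c>0}g_s(cW)=\frac\rho2\left(1+\log\frac{2D_s(W)}{\rho}\right). \tag{5}$$

Thus (P1) is equivalent to minimizing $D_s$. An additive gap $\alpha\rho/2$ in $g$ is a factor $e^\alpha$ in $D$.

## III. Main Results

*Theorem 1:* Let the signals be independent samples from any distribution on the unit sphere, and let $p_0\in(0,1/2)$. There is an algorithm that reads $N=\mathrm{poly}(m,1/\varepsilon,1/\rho,\log(1/p_0))$ signals and runs in time

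$$\exp\!\big(O(r\varepsilon^{-2}\log(4r/\varepsilon))\big)\,\mathrm{poly}(N). \tag{6}$$

With probability at least $1-p_0$, its output $W\in\mathbb R^{m\times n}$ satisfies

$$g_S(W)\le g_s^*+\frac\rho2\left(\frac nm+C\varepsilon\right),\qquad\text{and hence}\qquad D_S(W)\le e^{n/m+C\varepsilon}D_s^*.$$

For fixed $\rho$ and $\varepsilon$, the time is polynomial up to $s=O(\log n/\log\log n)$. This computation is needed only once.

*Corollary 1:* Let $m=n$, with $N$ a sufficiently large polynomial as above. Code the first $N$ signals with the output of Theorem 1, and then continue with (2). With probability at least $1-2p_0$,

$$\sup_{t\ge N}\ g_S(\hat W_t)\le g_s^*+\frac\rho2(1+C\varepsilon).$$

Independence can be dropped at the price of a longer running time.

*Theorem 2:* There are $T=\mathrm{poly}(n,1/\varepsilon,1/\rho)$ and a randomized algorithm that chooses $W_t\in\mathbb R^{m\times n}$ from $y_1,\dots,y_{t-1}$ such that, for every stream,

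$$\frac1T\sum_{t=1}^T\mathbb E\,u_S(y_t,W_t)\le\min_{W\in\mathbb R^{n\times n}}\frac1T\sum_{t=1}^Tu_s(y_t,W)+\frac\rho2\left(\frac nm+C\varepsilon\right).$$

Its memory and its time per signal are $T^{O(s^2/(\varepsilon^6\rho^2))}\mathrm{poly}(m)$.

Restarting every $T$ signals handles longer streams with bounded memory. The comparator may then change at each restart.

*Theorem 3:* Let $\alpha<1$. For every sufficiently small rational $\rho>0$ there are $\gamma>0$ and $s_0$ with the following property. Fix integers $s\ge s_0$ and $S\in[s,(1+\gamma)s]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given an explicit finitely supported distribution, finds with constant probability a square $W$ such that

$$D_S(W)\le e^\alpha D_s^*.$$

For $m=n$ and large $s$, the sparsity (3) is below $(1+\gamma)s$. The constant for square transforms in Theorems 1 and 2 is therefore optimal.

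As an example, suppose some orthogonal transform has mean error $\sigma^2>0$ at sparsity $s$. Take $\rho=\sigma^2$, $m=n$ and $\varepsilon$ small, and scale the output so that $|\det W|=1$. Then $D_s^*\le2\sigma^2$ and $\|W\|_F^2\ge n$. So $W$ has mean error below $4.5\sigma^2$ at sparsity $S$, and $\|W\|_F^2<5.5n$.

The identity always satisfies $D_s(I)\le(1+1/\rho)D_s^*$. The square guarantee is thus informative when $\rho<1/(e-1)$. For any fixed $\rho$, taking $m=\lceil n/\varepsilon\rceil$ gives a factor $1+O(\varepsilon)$.

## IV. Proofs of the Main Results

The results are proved in the following order.

(i) The cost has a relaxation that can be rounded with loss $\rho n/(2m)$.

(ii) A near-optimal single row can be found in time (6).

(iii) The relaxation can be solved on a sample, which gives Theorem 1 and Corollary 1.

(iv) The relaxation can be solved online, which gives Theorem 2.

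(v) The rounding loss is unavoidable, which gives Theorem 3.

The standard facts that we use are stated in Appendix B.

### A. Relaxation and Rounding

*Lemma 1:* For any distribution, $g_s$ has a square minimizer $W^*$. Its rows satisfy $\|w_i\|_2^2\le1/2$, and $\mathbb E\,\mathrm{err}_s(y,W^*)\le\rho/2$.

*Proof:* Existence follows from continuity and the compactness of the sublevel sets of $v$. Freeze the supports chosen by $H_s$, and let $E_i$ be the mean error in coordinate $i$. When row $i$ is scaled by $c$, the frozen cost equals $c^2(E_i+\lambda\|w_i\|_2^2)-\lambda\log c$ plus a constant. It majorizes $g_s$, with equality at $c=1$, so it is minimized there. Hence $E_i+\lambda\|w_i\|_2^2=\lambda/2$. ■

A *fractional transform* $\nu$ is a finite collection of pairs $(\nu_a,X_a)$, where $\nu_a>0$, $\sum_a\nu_a=n$, and each $X_a$ is a nonzero positive semidefinite matrix. For $\theta\in[0,1]$ and $Z\succ0$, define

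$$\ell(X;y,\theta,Z)=\min(y^\top Xy,\theta)+\lambda\operatorname{tr}X-\frac\lambda2\log\operatorname{tr}(ZX),$$

$$L(\nu;y,\theta,Z)=\sum_a\nu_a\,\ell(X_a;y,\theta,Z)-s\theta+\frac\lambda2\log\det Z.$$

The relaxation is $\sup_{\theta,Z}L$, which is convex in the weights.

*Lemma 2:* Let $W$ be square and nonsingular, with rows $w_i^\top$, and let $\nu_W=\{(1,w_iw_i^\top)\}$. Then $L(\nu_W;y,\theta,Z)\le u_s(y,W)$.

*Proof:* We have $\sum_i\min((w_i^\top y)^2,\theta)\le\mathrm{err}_s(y,W)+s\theta$. Hadamard's inequality gives $(\det W)^2\det Z\le\prod_iw_i^\top Zw_i$. ■

Put $\psi_\nu(Z)=\log\det Z-\sum_a\nu_a\log\operatorname{tr}(ZX_a)$. Call $(\nu,Z)$ *balanced* if

$$\sum_a\frac{\nu_aX_a}{\operatorname{tr}(ZX_a)}=Z^{-1}.$$

*Lemma 3:* (a) If $(\nu,Z)$ is balanced, then $Z$ maximizes $\psi_\nu$.

(b) Let all $X_a\in\mathcal X$, and let $\zeta>0$. One can compute a balanced pair $(\nu',Z)$ with the same matrices $X_a$, such that $\|\nu-\nu'\|_1\le\zeta$ and $I\preceq Z\preceq I/\delta$. The time is polynomial in the size of $\nu$, $1/\zeta$ and $\log(1/\delta)$.

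*Proof:* (a) After a congruence we may assume $Z=I$. Put $P_a=X_a/\operatorname{tr}X_a$, so that $\sum_a\nu_aP_a=I$. Jensen's inequality gives $\log\operatorname{tr}(Z'P_a)\ge\operatorname{tr}(P_a\log Z')$. Summing with weights $\nu_a$ yields $\psi_\nu(Z')\le\psi_\nu(I)$.

(b) Start from $Z=I$ and repeatedly replace $Z$ by $Z^+$, where

$$M=\sum_a\frac{\nu_aX_a}{\operatorname{tr}(ZX_a)},\qquad Z^+=M^{-1},\qquad \nu_a'=\nu_a\frac{\operatorname{tr}(Z^+X_a)}{\operatorname{tr}(ZX_a)}.$$

The weights $\nu$ stay fixed. At each step $\sum_a\nu'_a=n$, and $(\nu',Z^+)$ is balanced. Since $\operatorname{tr}(ZM)=n$, we have $\det(ZM)\le1$. Pinsker's inequality then gives

$$\psi_\nu(Z^+)-\psi_\nu(Z)=-\log\det(ZM)+\sum_a\nu_a\log\frac{\nu_a}{\nu_a'}\ge\frac{\|\nu-\nu'\|_1^2}{2n}.$$

Also $\psi_\nu(I)\ge0$ and $\psi_\nu\le n\log(1/\delta)$. So $\|\nu-\nu'\|_1\le\zeta$ within $1+2n^2\zeta^{-2}\log(1/\delta)$ steps. A positive combination of matrices in $\mathcal X$ has condition number at most $1/\delta$. Rescaling $Z^+$, which preserves balance, completes the proof. ■

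For $X\in\mathcal X$ and $I\preceq Z\preceq I/\delta$, we have $|\ell|\le B:=2+\log(1/\delta)$.

*Proposition 1:* Let all matrices of $\nu$ lie in $\mathcal X$. In polynomial time one can compute $Z$ with $I\preceq Z\preceq I/\delta$ and sample $W\in\mathbb R^{m\times n}$ such that, for every unit vector $y$,

$$\mathbb E\,u_S(y,W)\le\max_{\theta\in[0,1]}L(\nu;y,\theta,Z)+\frac{\rho n}{2m}+2\varepsilon\rho.$$

*Proof:* Apply Lemma 3(b) with $\zeta=\varepsilon\rho/B$. This changes $L$ by at most $\varepsilon\rho$, so it suffices to treat a balanced pair with remainder $\varepsilon\rho$.

*Sampling.* Put $c_a=\operatorname{tr}(ZX_a)$, and take a spectral decomposition $Z^{1/2}X_aZ^{1/2}=c_a\sum_jp_{aj}q_{aj}q_{aj}^\top$. To the item $\omega=(a,j)$ attach

$$\nu_\omega=\nu_ap_{aj},\qquad c_\omega=c_a,\qquad w_\omega=\sqrt{c_a}\,Z^{-1/2}q_\omega.$$

Then $\sum_jp_{aj}w_{aj}w_{aj}^\top=X_a$, and balance gives $\sum_\omega\nu_\omega q_\omega q_\omega^\top=I$.

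Draw $n$ items by volume sampling (Fact 1), and draw $m-n$ more independently with probabilities $\nu_\omega/n$. Shuffle them into a sequence $\omega_1,\dots,\omega_m$. Let the rows of $W$ be $\sqrt{n/m}\,w_{\omega_i}^\top$.

By Fact 1 and the independence of the two draws, any nonnegative functions $f_1,\dots,f_k$ satisfy

$$\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{l=1}^kf_l(\omega_{i_l})\le\prod_{l=1}^k\Big(\frac mn\sum_\omega\nu_\omega f_l(\omega)\Big), \tag{7}$$

with equality when $k=1$. In particular, $\mathbb E\|W\|_F^2=\sum_a\nu_a\operatorname{tr}X_a$.

*Determinant.* For a set $\mathcal I$ of $n$ positions, let $\Gamma_{\mathcal I}=\det(q_{\omega_i}:i\in\mathcal I)^2$, and let $\Gamma=\sum_{\mathcal I}\Gamma_{\mathcal I}$. Relative to $m$ independent draws, the sequence has density $\Gamma/c$, where $c=\binom mn n!/n^n$. Relative entropy is nonnegative, so $\mathbb E\log\Gamma\ge\log c$.

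Given the sequence, the volume-sampled items occupy $\mathcal I$ with probability $\Gamma_{\mathcal I}/\Gamma$. By the Cauchy–Binet formula,

$$\det W^\top W=\frac{(n/m)^n\,\Gamma}{\det Z}\sum_{\mathcal I}\frac{\Gamma_{\mathcal I}}{\Gamma}\prod_{i\in\mathcal I}c_{\omega_i}.$$

Apply Jensen's inequality to the last sum, and then use (4):

$$\mathbb E\log\det W^\top W\ge-\psi_\nu(Z)+\log\prod_{i<n}(1-i/m)\ge-\psi_\nu(Z)-\frac{n^2}{m}.$$

*Sparsification error.* Let $z_a=y^\top X_ay\in[0,1]$. Choose $\theta\in[0,1]$ and $b_a\in[0,1]$ such that $\sum_a\nu_ab_a=s$, with $b_a=1$ when $z_a>\theta$ and $b_a=0$ when $z_a<\theta$. Independently mark each row of type $a$ with probability $b_a$. The unmarked entries of $Wy$ have expected energy

$$\sum_a\nu_a(1-b_a)z_a=\sum_a\nu_a\min(z_a,\theta)-s\theta.$$

If at most $S$ rows are marked, the unmarked energy bounds $\mathrm{err}_S(y,W)$. Otherwise we add the marked energy. Let $\mu_i$ be the indicator that row $i$ is marked. For any $t\ge0$, the added amount is at most

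$$(1+t)^{-S}\sum_i\mu_i(Wy)_i^2\prod_{j\ne i}(1+t\mu_j).$$

Expanding the product and using (7) bounds its expectation by $s(1+t)^{-S}e^{ts'}$. With $1+t=S/s'$, this is at most $s\exp(-(S-s')^2/(2S))$, which is at most $\varepsilon\rho$ by (3). Adding the three estimates proves the proposition. ■

### B. Finding One Row

Fix signals $y_1,\dots,y_N$, and write $\hat g$ for costs under their empirical distribution. For $A\subseteq[N]$, put

$$Q_A=\frac1N\sum_{j\notin A}y_jy_j^\top+\lambda I.$$

Call $A$ *light* if $|A|\le r\lambda N$. The next lemma shows that rows used by a light set of signals suffice.

*Lemma 4:* There are a nonsingular square matrix $W^\circ$, with rows $w_i^\circ$ of norm at most one, and light sets $A_1,\dots,A_n$, such that each $j$ lies in at most $s$ sets and

$$\sum_iw_i^{\circ\top}Q_{A_i}w_i^\circ-\lambda\log|\det W^\circ|\le\hat g_s^*+3\varepsilon\rho.$$

*Proof:* Start from a minimizer of $\hat g_s$. Let $A_i$ contain the signals for which $H_s$ keeps coordinate $i$. The left side then equals $\hat g_s^*$.

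The number $k$ of sets that are not light is at most $s/(r\lambda)$. Make these sets empty. Replace the corresponding rows by $\varepsilon\sqrt\rho$ times an orthonormal basis of the orthogonal complement of the other rows.

The new rows have quadratic cost at most $\varepsilon^2\rho(1+\rho)\le2\varepsilon\rho$. The old rows had norm at most one by Lemma 1. Hence the determinant term grows by at most $\frac{\lambda k}2\log(1/(\varepsilon^2\rho))\le\varepsilon\rho$. ■

For thresholds $\theta\in[0,1]^N$, define

$$f(w)=\frac1N\sum_j\min((w^\top y_j)^2,\theta_j)+\lambda\|w\|_2^2,\qquad f_A(w)=w^\top Q_Aw+\frac1N\sum_{j\in A}\theta_j.$$

Then $f=\min_Af_A$.

*Lemma 5:* Given $\theta$, $Z\succ0$ and $p_1\in(0,1/2)$, one can find $w\ne0$ with $\|w\|_2^2\le1/2$ such that, with probability at least $1-p_1$,

$$f(w)-\frac\lambda2\log w^\top Zw\le\min_i\Big[f_{A_i}(w_i^\circ)-\frac\lambda2\log w_i^{\circ\top}Zw_i^\circ\Big]+2\varepsilon\lambda. \tag{8}$$

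The time is $\exp(O(r\varepsilon^{-2}\log(4r/\varepsilon)))$ times a polynomial in $N,n,1/\varepsilon,1/\lambda,\log(1/p_1)$.

*Proof:* Let $\kappa_A=\max_{x\ne0}x^\top Zx/x^\top Q_Ax$. Fix a light set $A$, which the algorithm does not know. We construct a list that is likely to contain a vector whose quotient is at least $(1-\varepsilon)^2\kappa_A$.

First put a maximizer for $\kappa_\emptyset$ on the list. This suffices if $\kappa_\emptyset\ge(1-\varepsilon)\kappa_A$. Otherwise some $\kappa=\kappa_\emptyset(1-\varepsilon)^{-l}$, with $l\ge1$ an integer, lies in $[(1-\varepsilon)\kappa_A,\kappa_A]$. Since $\kappa_A\le2\kappa_\emptyset/\lambda$, we have $l\le\varepsilon^{-1}\log(2/\lambda)$. The matrix $G=Z/\kappa$ satisfies

$$G\preceq(1-\varepsilon)Q_\emptyset,\qquad G\preceq2Q_A\preceq4I.$$

*Some signal is a good starting point.* Since $\kappa\le\kappa_A$, the matrix $Q_A-G$ has a unit eigenvector $\xi$ with eigenvalue $-\mu\le0$. Therefore

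$$\frac1N\sum_{j\in A}(\xi^\top y_j)^2=\xi^\top(Q_\emptyset-Q_A)\xi\ge\xi^\top(Q_\emptyset-G)\xi\ge\varepsilon\lambda.$$

As $A$ is light, some signal $x_0$ has $|\xi^\top x_0|\ge a_0:=\sqrt{\varepsilon/r}$. The algorithm tries every choice of $l$, $x_0$ and the integer $|A|$. We analyze the correct choice.

*The filter.* Set $y_j=0$ for $N<j\le2N$. Let $\eta=\varepsilon/22$ and $k_0=\lceil\log(4/a_0^2)/(\eta\varepsilon\lambda)\rceil$. For $0\le k<k_0$, draw $j_k$ uniformly from $[2N]$ and update

$$x_{k+1}=x_k-\eta(R_k-G)x_k,\qquad R_k=\frac{2N-|A|}{N}\,y_{j_k}y_{j_k}^\top+\lambda I.$$

Put all nonzero iterates on the list.

The draws all avoid $A$ with probability at least $e^{-r\lambda k_0}$. Condition on this event. The draws remain independent, and $\mathbb ER_k=Q_A$. Also $\mathbb ER_k^2\preceq3Q_A$ and $G^2\preceq8Q_A$, so $\mathbb E(R_k-G)^2\preceq22Q_A$.

Let $\tau$ be the first $k$ with $x_k^\top Gx_k>(1-\varepsilon)x_k^\top Q_Ax_k$. Such an iterate has the required quotient. On $\{k<\tau\}$,

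$$\mathbb E\big[\|x_{k+1}\|_2^2\mid x_0,\dots,x_k\big]\le\|x_k\|_2^2-\eta(2\varepsilon-22\eta)x_k^\top Q_Ax_k\le(1-\eta\varepsilon\lambda)\|x_k\|_2^2.$$

Consequently $\mathbb E\|x_{\tau\wedge k_0}\|_2^2\le1$ and $\mathbb E[\|x_{k_0}\|_2^2;\ \tau>k_0]\le a_0^2/4$.

On the other hand, $(1+\eta\mu)^{-k}\xi^\top x_k$ is a martingale. Optional stopping and the Cauchy–Schwarz inequality give

$$a_0\le\mathbb E|\xi^\top x_{\tau\wedge k_0}|\le\sqrt{\mathbb P(\tau\le k_0)}+a_0/2.$$

So one run succeeds with unconditional probability at least $\frac14a_0^2e^{-r\lambda k_0}$. By repetition within the stated time, the list succeeds for all of $A_1,\dots,A_n$ with probability at least $1-p_1$.

*Selection.* Minimize the left side of (8) over all positive multiples of listed vectors. On each ray this is an explicit one-dimensional problem with at most $N+1$ pieces. For any $A$ and $x\ne0$,

$$\min_{c>0}\Big[f_A(cx)-\frac\lambda2\log(c^2x^\top Zx)\Big]=\frac1N\sum_{j\in A}\theta_j+\frac\lambda2-\frac\lambda2\log\frac{\lambda\,x^\top Zx}{2\,x^\top Q_Ax}.$$

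Since $f\le f_A$ and $-\log(1-\varepsilon)\le2\varepsilon$, inequality (8) follows. The selected scale is also optimal for a set $A$ with $f(w)=f_A(w)$. Thus $w^\top Q_Aw=\lambda/2$, and $\|w\|_2^2\le1/2$. ■

### C. Independent Signals

Write $\hat L(\nu;\theta,Z)=\frac1N\sum_jL(\nu;y_j,\theta_j,Z)$.

*Proposition 2:* With polynomially many successful calls to Lemma 5, one can find $\nu$, with all matrices in $\mathcal X$, such that

$$\hat L(\nu;\theta,Z)\le\hat g_s^*+O(\varepsilon\rho)\qquad\text{for all }\theta\in[0,1]^N,\ Z\succ0. \tag{9}$$

*Proof:* We first obtain (9) for one given $\theta$. Put $\bar\theta=\frac1N\sum_j\theta_j$, and write $\tilde w=e^{-f(w)/\lambda}w$. Define $V$ by

$$-\frac\rho2\log V=\sum_if_{A_i}(w_i^\circ)-\lambda\log|\det W^\circ|+2\varepsilon\rho.$$

Then $V\le1$, and Lemma 4 gives

$$-\frac\rho2\log V\le\hat g_s^*+s\bar\theta+5\varepsilon\rho. \tag{10}$$

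Bound the minimum in (8) by the average, and apply Hadamard's inequality. This shows that the output of Lemma 5 satisfies $\tilde w^\top Z\tilde w\ge V(\det Z)^{1/n}$.

Let $w_1,\dots,w_n$ be $\sqrt{\lambda/2}$ times the standard basis. For $k\ge n$, set $M_k=\sum_{l\le k}\tilde w_l\tilde w_l^\top$, and obtain $w_{k+1}$ from Lemma 5 with $Z=M_k^{-1}$. The numbers $d_k=(\det M_k)^{1/n}$ satisfy $d_n\ge e^{-2}\lambda/2$ and

$$d_{k+1}\ge d_k(1+V/d_k)^{1/n}\ge d_k+\frac{d_kV}{n(d_k+V)}.$$

While $d_k\le V/\varepsilon$, it grows by a factor of at least $1+\varepsilon/(2n)$. This lasts for at most $k_1=O(n\varepsilon^{-1}\log(2/(\varepsilon\lambda)))$ steps. Afterwards each increment is at least $V/((1+\varepsilon)n)$. At $k=\lceil(n+k_1)/\varepsilon\rceil$ we therefore have

$$d_k\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{kV}{n}.$$

Set $Z=M_k^{-1}$, $\nu_l=\tilde w_l^\top Z\tilde w_l$ and $X_l=w_lw_l^\top$. These weights sum to $n$, and the pair is balanced. Moreover,

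$$\hat L(\nu;\theta,Z)=-\frac\lambda2\sum_l\nu_l\log\nu_l-\frac\rho2\log d_k-s\bar\theta.$$

Since $-\sum_l\nu_l\log\nu_l\le n\log(k/n)$, inequality (10) bounds this by $\hat g_s^*+O(\varepsilon\rho)$. By Lemma 3(a), the same bound holds for every other $Z$.

We now remove the dependence on $\theta$. The part of $L$ that depends on $\theta_j$ is concave, is $n$-Lipschitz, and does not involve $Z$. Run online gradient ascent (Fact 2) on each $\theta_j$ for $\lceil(n/(\varepsilon\rho))^2\rceil$ rounds. In each round, respond with the fractional transform constructed above. The average regret is at most $\varepsilon\rho$. As $L$ is affine in the weights, the average of the responses satisfies (9).

Finally, add $\delta I$ to each matrix. This puts it in $\mathcal X$ and increases $L$ by at most $n(\delta+\lambda n\delta)\le\varepsilon\rho$. ■

*Proof of Theorem 1:* Choose $p_1$ so that all calls to Lemma 5 succeed with probability at least $1-p_0/3$. Propositions 1 and 2 then give a random $W$ with

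$$\mathbb E\,\hat g_S(W)\le\hat g_s^*+\frac{\rho n}{2m}+O(\varepsilon\rho).$$

We have $\hat g_S\ge0$ and $\hat g_s^*\le1+\rho$. By Markov's inequality, the best of polynomially many draws meets this bound up to a further $\varepsilon\rho$, with probability at least $1-p_0/3$. Rescale it to minimize $\hat g_S$, so that $\lambda\|W\|_F^2\le\rho/2$.

It remains to pass to the expected cost. On the unit Frobenius sphere, $\mathrm{err}_S(y,\cdot)$ takes values in $[0,1]$ and is 2-Lipschitz. Let $g_{S,t}$ be the empirical cost of the first $t$ signals. A net of radius $t^{-1/3}/8$, Hoeffding's inequality and homogeneity give

$$|g_{S,t}(W')-g_S(W')|\le t^{-1/3}\|W'\|_F^2\qquad\text{for all full-rank }W'\text{ and all }t\ge N, \tag{11}$$

except with probability at most $\sum_{t\ge N}2(17t^{1/3})^{mn}e^{-t^{1/3}/2}$. The same holds for square matrices at sparsity $s$.

Choose a polynomial $N$ so that these failure probabilities total at most $p_0/3$ and $N^{-1/3}\le\varepsilon\lambda$. Then $g_S(W)\le\hat g_S(W)+\varepsilon\rho/2$, and Lemma 1 gives $\hat g_s^*\le g_s^*+\varepsilon\rho/2$. The bound on $D_S$ follows from (5). ■

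*Proof of Corollary 1:* Let $r_t$ be the minimum value in (2). On the success event above, $r_N\le\hat g_S(W)\le b$, where $b=g_s^*+\rho/2+O(\varepsilon\rho)$ is deterministic. Put $R=2(b+\varepsilon\rho)/\lambda$.

Whenever $r_t\le b+\varepsilon\rho$, we have $\|\hat W_t\|_F^2\le R$. Since $g_{S,t}(\hat W_t)\le r_t$, inequality (11) then gives

$$g_S(\hat W_t)\le r_t+Rt^{-1/3}. \tag{12}$$

Let $\xi_{t+1}=u_S(y_{t+1},\hat W_t)-g_S(\hat W_t)$ when $r_t\le b+\varepsilon\rho$, and let $\xi_{t+1}=0$ otherwise. These are martingale differences bounded by $R$. By the maximal Azuma inequality, all partial sums of $\sum_{t\ge N}\xi_{t+1}/(t+1)$ are at most $RN^{-1/3}$, except with probability $e^{-N^{1/3}/2}\le p_0$.

As in [1], $(t+1)r_{t+1}\le tr_t+u_S(y_{t+1},\hat W_t)$. So, as long as $r_t\le b+\varepsilon\rho$,

$$r_{t+1}-r_t\le\frac{\xi_{t+1}+Rt^{-1/3}}{t+1}.$$

The partial sums on the right are at most $5RN^{-1/3}$, which is at most $\varepsilon\rho$ for a polynomial $N$. By induction, $r_t\le b+\varepsilon\rho$ for all $t\ge N$. Inequality (12) completes the proof. ■

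### D. Arbitrary Streams

*Proof of Theorem 2:* Put $\beta=\varepsilon^3\rho/s\le\varepsilon^2$. An *expert* is a sequence $a\in\{-1,0,1\}^T$ with at most $\beta^{-2}$ nonzero entries. There are at most $(2T+1)^{\beta^{-2}}$ experts. Expert $a$ maintains a matrix $X_{a,t}\in\mathcal X$ and a detector $d_{a,t}=\beta\sum_{j<t}a_jy_j$.

Round $t$ has three steps.

1. Let $p_t$ be the exponential-weights distribution on experts, and let $\nu_t=\{(np_{t,a},X_{a,t})\}$. Obtain $Z_t$ and $W_t$ from Proposition 1.
2. After seeing $y_t$, let $\theta_t$ maximize $L(\nu_t;y_t,\theta,Z_t)$ over $[\beta,1]$. Write $\ell_t=\ell(\cdot\,;y_t,\theta_t,Z_t)$.
3. Form $\tilde\ell_{a,t}$ from $\ell_t$ by replacing the minimum with $\theta_t$ if $(d_{a,t}^\top y_t)^2>\theta_t$, and with $y_t^\top Xy_t$ otherwise. Charge expert $a$ the loss $\tilde\ell_{a,t}(X_{a,t})$. Update $X_{a,t}$ by a projected gradient step on $\tilde\ell_{a,t}$.

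Restricting $\theta$ to $[\beta,1]$ lowers the maximum by at most $s\beta\le\varepsilon\rho$. Hence

$$\mathbb E\,u_S(y_t,W_t)\le L(\nu_t;y_t,\theta_t,Z_t)+\frac{\rho n}{2m}+3\varepsilon\rho. \tag{13}$$

Each $\tilde\ell_{a,t}$ is convex and majorizes $\ell_t$. On $\mathcal X$ it is bounded in magnitude by $B$, and its gradient has norm at most $3\sqrt n/\delta^2$. By Fact 2, a polynomial $T$ makes both regrets at most $\varepsilon\lambda T$. Thus, for every expert $a'$ and every $X\in\mathcal X$,

$$\sum_t\sum_ap_{t,a}\ell_t(X_{a,t})\le\sum_t\tilde\ell_{a',t}(X)+2\varepsilon\lambda T. \tag{14}$$

We also require $\beta^{-2}\le\varepsilon\lambda T$.

Let $W^*$ be optimal in hindsight, with rows $w_i$. Define an expert $a(i)$ recursively. Its entry at time $t$ is the sign of $(w_i-d_{a(i),t})^\top y_t$ if this number exceeds $\beta$ in magnitude, and is zero otherwise. Each nonzero entry decreases $\|w_i-d_{a(i),t}\|_2^2$ by more than $\beta^2$. By Lemma 1, $a(i)$ is therefore a valid expert.

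We bound the excess $\tilde\ell_{a(i),t}(w_iw_i^\top)-\ell_t(w_iw_i^\top)$. Rounds with $a(i)_t\ne0$ contribute at most one each, for a total over all rows of at most $\varepsilon\rho T$.

In the other rounds, a positive excess requires $\big||w_i^\top y_t|-\sqrt{\theta_t}\big|\le\beta$. The excess is then at most $3\beta\sqrt{\theta_t}$, and $(w_i^\top y_t)^2\ge\theta_t/4$. At most $s+4\,\mathrm{err}_s(y_t,W^*)/\theta_t$ rows have the latter property. Their total excess at time $t$ is at most

$$3\beta s+12\sqrt\beta\,\mathrm{err}_s(y_t,W^*).$$

By Lemma 1, the sum over $t$ is at most $9\varepsilon\rho T$.

Apply (14) with $a'=a(i)$ and $X=w_iw_i^\top+\delta I$, and sum over $i$. The term $\delta I$ costs at most $\varepsilon\lambda$ per row and round. We obtain

$$\sum_tL(\nu_t;y_t,\theta_t,Z_t)\le\sum_tL(\nu_{W^*};y_t,\theta_t,Z_t)+13\varepsilon\rho T.$$

Lemma 2 and (13) complete the proof. ■

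### E. Optimality of the Constant

In this subsection and Appendix A, $\varepsilon\in(0,1/20)$ is fixed, and constants may depend on it. We start from a hard family of determinant problems with sparse vectors. It is a robust form of the hardness conjectured in [11]. The published result [12] gives a smaller gap, so we prove what is needed in Appendix A.

*Proposition 3:* There are constants $\chi,\Delta\in\mathbb N$ and a randomized polynomial-time reduction from satisfiability with the following output. It consists of orthonormal bases $B_1,\dots,B_\chi$ of $\mathbb R^n$, with entries in $\Delta^{-1}\mathbb Z$, and sets of *candidates* $\mathcal C_k\subseteq B_k$. The dimension $n$ can be made arbitrarily large.

(Yes) If the formula is satisfiable, some orthonormal basis consists of $n/\chi$ vectors from each $\mathcal C_k$.

(No) Otherwise, with probability $1-o(1)$, every square $W$ with unit rows $w_i$ satisfies

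$$\log\det W^\top W\le-(1-11\varepsilon)n+\varepsilon^{-3}\sum_i\operatorname{dist}(w_i)^2. \tag{15}$$

Here $\operatorname{dist}$ is the distance to the nearest candidate or its negative.

We must now design signals for which all candidates are equally cheap rows, and all other directions are expensive. We use one energy level for each basis.

Put $K=2\varepsilon^{-3}$ and $\zeta=\min(\varepsilon^2,\Delta^{-2}/2)$. Set $\Omega_0=-K$, and choose constants

$$\Omega_k\ge8\chi\Delta^4|\Omega_{k-1}|+2K+2\log(2/\zeta^2),\qquad 1\le k\le\chi. \tag{16}$$

Define $\tau_k=e^{-\Omega_k}$, $\sigma_k=\tau_{k-1}-\tau_k$ and $\sigma=\sum_{k=1}^\chi\sigma_k$. Note that $\sigma_k\ge\tau_k$. Set $\rho=\tau_\chi/\sigma$. Increasing $\Omega_\chi$ realizes every sufficiently small $\rho$.

We assign weights to the pairs $(k,b)$, $b\in B_k$, in increasing order of the level $k$. A non-candidate gets $\omega_{k,b}=2\Omega_k$. For $c\in\mathcal C_k$, let

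$$A(c)=\{(j,b):\ j\le k,\ b\in B_j,\ b^\top c\ne0\}.$$

Its only member at level $k$ is $(k,c)$. Choose $\omega_{k,c}$ so that the total weight $\omega(A(c))$ equals $\Omega_k$.

Every basis has at most $\Delta^2$ nonzero entries in each row and column. Hence a basis vector is non-orthogonal to at most $\Delta^4$ vectors of any such basis. By (16), $\frac34\Omega_k\le\omega_{k,c}\le\Omega_k$.

For a unit vector $w$ and a set $A$ of pairs, define

$$q_A(w)=\tau_\chi+\sum_{(k,b)\notin A}\sigma_k(b^\top w)^2,\qquad P(w)=\min_A\big[\omega(A)+\log q_A(w)\big].$$

For $c\in\mathcal C_k$, we have $q_{A(c)}(c)=\tau_k$.

*Lemma 6:* Always $P(w)\ge0$, and $P(w)\ge K$ if $\operatorname{dist}(w)\ge\zeta$. In particular, $\min(P(w),K)\ge\varepsilon^{-3}\operatorname{dist}(w)^2-\varepsilon$.

*Proof:* The empty set gives the value $\log\tau_0=K$. Otherwise let $k$ be the highest level in $A$, so that $q_A(w)\ge\tau_k$. If $A$ contains a non-candidate at level $k$, or two members at that level, the value is at least $\frac32\Omega_k-\Omega_k\ge K$.

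Suppose then that the only member at level $k$ is a candidate $c$. Let $d=\min_\pm\|w\pm c\|_2$.

- If $d\ge\zeta$, then $q_A(w)\ge\tau_k+\sigma_k\zeta^2/2\ge\tau_{k-1}\zeta^2/2$.
- If $d<\zeta$ and $A$ omits some $(j,b)\in A(c)$, then $j<k$ and $|b^\top w|\ge\Delta^{-2}-\zeta\ge\zeta$. So $q_A(w)\ge\sigma_j\zeta^2\ge\tau_{k-1}\zeta^2$.

In both cases the value is at least $\frac34\Omega_k-\Omega_{k-1}-\log(2/\zeta^2)\ge K$. In the remaining case, $d<\zeta$ and $A\supseteq A(c)$, and the value is at least $\Omega_k+\log\tau_k=0$. The last claim uses $\operatorname{dist}(w)^2\le2$. ■

*Proof of Theorem 3:* Choose $\varepsilon$ with $1-15\varepsilon>\alpha$. Let $\omega_{\rm tot}=\Theta(n)$ be the total weight, and put

$$\bar\Omega=\frac1\chi\sum_{k=1}^\chi\Omega_k,\qquad \bar s=\frac{n\bar\Omega}{\omega_{\rm tot}},\qquad \gamma=\frac{\varepsilon}{8\bar\Omega},\qquad J=\Big\lfloor\frac{s}{(1+\gamma)\bar s}\Big\rfloor.$$

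Since $1/(2\chi)\le\bar s\le4/(3\chi)$, we have $J=\Theta(s)$.

*The signals.* Draw a pair $(k,b)$ with probability $\omega_{k,b}/\omega_{\rm tot}$, and set $\xi=\pm\sqrt{\sigma_k/\omega_{k,b}}\,b$ with a random sign. Let $x$ be a sum of $J$ independent copies of $\xi$. Then $\mathbb E\|x\|_2^2=J\sigma n/\omega_{\rm tot}$.

Reweight the law of $x$ by $\|x\|_2^2/\mathbb E\|x\|_2^2$, and let $y=x/\|x\|_2$. This distribution has support of size $n^{O(J)}$. Expectations involving $x$ below use its original law. Define

$$\mathcal G_S(W)=\frac{\omega_{\rm tot}}J\,\mathbb E\,\mathrm{err}_S(x,W)+\tau_\chi\|W\|_F^2-\log\det W^\top W.$$

By homogeneity, the first two terms equal $\sigma n$ times the numerator of $D_S(W)$. Therefore

$$\min_{c>0}\mathcal G_S(cW)=n+n\log(\sigma D_S(W)). \tag{17}$$

*Satisfiable case.* Take the basis $c_i\in\mathcal C_{k(i)}$ of Proposition 3, and let $W$ have rows $\tau_{k(i)}^{-1/2}c_i$. Keep coordinate $i$ if one of the $J$ drawn pairs lies in $A(c_i)$.

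The random signs remove all cross terms. So the discarded energy and the Frobenius term of row $i$ together contribute at most $q_{A(c_i)}(c_i)/\tau_{k(i)}=1$ to $\mathcal G_s$. Also $-\log\det W^\top W=-n\bar\Omega$.

One drawn pair activates at most $\Delta^4$ rows, and it activates $\bar s$ rows on average. By Hoeffding's inequality, more than $s$ rows are kept with probability at most $e^{-cJ}$, for a constant $c>0$. Since $\|Wx\|_2^2=O(J^2)$, this event contributes $O(nJe^{-cJ})\le\varepsilon n$ when $s_0$ is large. Thus

$$\mathcal G_s(W)\le n(1-\bar\Omega+\varepsilon). \tag{18}$$

*Unsatisfiable case.* Let $\phi(t)=\min(t^2,1)$. For any square $W$ we have $\mathrm{err}_S(x,W)\ge\sum_i\phi((Wx)_i)-S$. When $J\ge1/\gamma$,

$$\omega_{\rm tot}S/J\le(1+\gamma)^3n\bar\Omega\le n(\bar\Omega+\varepsilon). \tag{19}$$

Write a row as $\sqrt z\,w$ with $\|w\|_2=1$. Put

$$F=\omega_{\rm tot}\,\mathbb E\phi(\sqrt z\,w^\top\xi),\qquad \tilde F=\frac{\omega_{\rm tot}}J\,\mathbb E\phi(\sqrt z\,w^\top x).$$

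Since $F=\sum_{k,b}\min(z\sigma_k(b^\top w)^2,\omega_{k,b})$,

$$F+z\tau_\chi-\log z=\min_A\big[\omega(A)+zq_A(w)-\log z\big]\ge1+P(w).$$

We claim that for all sufficiently large $n$, uniformly in $w$ and $z$,

$$\tilde F+z\tau_\chi-\log z\ge1+\min(P(w),K)-\varepsilon. \tag{20}$$

This is immediate if $\tilde F\ge K+\Omega_\chi$, because $z\tau_\chi-\log z\ge1-\Omega_\chi$. Otherwise, symmetry gives $F\le2J\tilde F\le2J(K+\Omega_\chi)$.

Let $t_1,\dots,t_J$ be the summands of $\sqrt z\,w^\top x$, and let $\eta\in(0,1)$. Averaging over their signs,

$$\mathbb E_{\rm signs}\,\phi\Big(\sum_lt_l\Big)\ge(1-\eta)^2\sum_l\phi(t_l)\prod_{l'\ne l}\mathbf 1\big[|t_{l'}|\le\eta/J^2\big].$$

Indeed, if all $|t_l|\le1/J$, the left side equals $\sum_lt_l^2$. If some $|t_l|>1/J$, only that term on the right can be nonzero, and in that case the other summands total at most $\eta|t_l|$ in magnitude.

Independence and Markov's inequality now give

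$$\tilde F\ge(1-\eta)^2\Big(1-\frac{J^5F}{\eta^2\omega_{\rm tot}}\Big)F.$$

As $F$ is bounded, this is at least $F-\varepsilon$ for a small constant $\eta$ and large $n$. This proves (20).

Sum (20) over the rows. Then apply Lemma 6, inequality (19), and inequality (15) for the normalized rows. Every square $W$ satisfies

$$\mathcal G_S(W)\ge n(2-\bar\Omega-14\varepsilon). \tag{21}$$

*Conclusion.* By (17) and (18), $\sigma D_s^*\le e^{-\bar\Omega+\varepsilon}$ in the satisfiable case. By (17) and (21), $\sigma D_S(W)\ge e^{1-\bar\Omega-14\varepsilon}$ for every square $W$ in the other case. The ratio exceeds $e^\alpha$. Evaluating $D_S$ at the output of the supposed algorithm would therefore decide satisfiability.

Finally, perturbing the signals by $\eta'$ in norm and their probabilities by $\eta'$ in total variation changes every $D_s(W)$ and $D_S(W)$ by a factor $1+O(\eta'/\lambda)$. So polynomially many bits suffice to describe the instance. ■

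The same perturbation bound extends the theorem to distributions with a density, as assumed in [1].

The lower bound also applies to (P2). Suppose a polynomial-time learner of square transforms had gap $\alpha\rho/2$ at a polynomial horizon. Feed it independent samples, and take its transform at a uniformly random time. The expected cost is at most $g_s^*+\alpha\rho/2$. Markov's inequality and (5) then contradict Theorem 3 applied with any $\alpha'\in(\alpha,1)$.

## V. Conclusions

Without a model of the data, efficient learning of square transforms at sparsity $(1+o(1))s$ has approximation threshold $e$. A single seeding step gives this guarantee to the standard online algorithm, and the same constant is attainable on arbitrary streams.

The algorithms are not practical as stated, since their running times are exponential in $s/\rho$. We have not determined the best constant at each fixed $\rho$, or whether the extra $O(\sqrt{s\log s})$ coefficients are necessary.

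## Appendix A: Proof of Proposition 3

*Construction.* Take a Label Cover instance $(\mathcal V,\mathcal U,\mathcal E)$ from Fact 3, with soundness $\varepsilon^4$. Color $\mathcal V$ greedily with $d_1d_2$ colors, so that vertices with a common neighbor differ. Give the pair $(v,a)$, $a\in[R]$, the color consisting of $a$ and the color of $v$. There are $\chi=d_1d_2R$ such colors.

Replace the instance by $\chi$ disjoint copies, shifting the colors cyclically from one copy to the next. This preserves soundness. Repeating the whole collection makes $n$ as large as desired.

Let $d$ be a large constant, and let $h=d_2d$. Identify $\mathbb R^n$ with $\bigoplus_{u\in\mathcal U}\mathbb R^h$, so that $n=|\mathcal E|d$. For each $u$ and label $b$, draw a Haar rotation $O_{u,b}\in SO(h)$. Split the column indices into groups of size $d$, one for each edge at $u$, using the same split for every $b$.

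Let $F_{v,a}$ be the $n\times d_1d$ matrix that collects, over the neighbors $u$ of $v$, the group of edge $vu$ in $O_{u,\pi_{vu}(a)}$. Draw a further Haar rotation $O'_{v,a}\in SO(d_1d)$. All rotations are independent. The candidates are the $Rn$ columns of the matrices $F_{v,a}O'_{v,a}$.

Let $\mathcal C_k$ contain the candidates of color $k$. Distinct pairs of one color occupy disjoint blocks, so these candidates are orthonormal. Complete them to a basis $B_k$, using the remaining columns of the relevant $O_{u,b}$ in occupied blocks and standard basis vectors elsewhere.

A satisfying labeling, repeated in every copy, selects an orthonormal basis with equally many candidates of each color. This proves (Yes) for every choice of the rotations.

*Expected determinants.* Now assume the formula is unsatisfiable. Fix $k\le n$ candidates with distinct indices, of which $k_{v,a}$ come from $(v,a)$. Let $G$ be their Gram matrix.

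The maximal minors of $j$ fixed columns of a Haar rotation are pairwise orthogonal as random variables, and have equal second moments summing to one. For the orthogonal group this follows from invariance under signed row permutations. The same holds for rotations, because flipping a column does not change a product of two minors.

Since $\det G$ is the squared norm of a wedge product, averaging over the $O'_{v,a}$ has the same effect as letting each $(v,a)$ independently pick a uniform $k_{v,a}$-subset of the columns of $F_{v,a}$.

Let $k_{ub}$ count the picks from $O_{u,b}$, and let $k_u=\sum_bk_{ub}$. Call the picks *admissible* if no column is picked twice and every $k_u\le h$. Other picks have determinant zero.

For admissible picks, apply the same identity to the $O_{u,b}$. The expected determinant in block $u$ is the probability that independent uniform subsets of $[h]$, of sizes $k_{ub}$, are disjoint. With $(h)_j$ the falling factorial, (4) bounds this probability by

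$$\frac{(h)_{k_u}}{\prod_b(h)_{k_{ub}}}\le\frac{h!}{h^h}\cdot\frac{h^{h-k_u}}{(h-k_u)!}\cdot\exp\Big(\sum_b\frac{k_{ub}^2}h\Big).$$

For large $h$, we have $h!/h^h\le e^{-(1-\varepsilon)h}$. Also $h^j/j!\le\varepsilon^{-j}e^{\varepsilon h}$. Hence

$$\mathbb E\det G\le e^{-(1-2\varepsilon)n}\,\varepsilon^{-(n-k)}\ \mathbb E\Big[\exp\Big(\sum_{u,b}\frac{k_{ub}^2}h\Big);\ \text{admissible}\Big]. \tag{22}$$

For admissible picks, the lists $\mathcal L_u=\{b:k_{ub}\ge\varepsilon h\}$ have size at most $1/\varepsilon$. The last exponent in (22) is at most $\varepsilon n$ plus the number of picks from listed rotations.

There are at most $2^{R|\mathcal U|}\le e^{\varepsilon n}$ families of such lists when $d$ is large. Fix one. Let $f_v$ be the maximum over $a$ of the fraction of neighbors $u$ with $\pi_{vu}(a)\in\mathcal L_u$. Choosing labels at random from the lists shows that the average of $f_v$ is at most $\varepsilon^3$.

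So at most an $\varepsilon^2$ fraction of vertices have $f_v>\varepsilon$. Their edges own at most $\varepsilon n$ listed columns, and admissible picks use each at most once. For the other vertices, Fact 5 bounds the exponential moment of the number of listed picks by $(1+(e-1)\varepsilon)^k\le e^{2\varepsilon n}$.

Summing over the families of lists bounds the last expectation in (22) by $e^{5\varepsilon n}$. Thus

$$\mathbb E\det G\le e^{-(1-7\varepsilon)n}\varepsilon^{-(n-k)}.$$

Now let $Y$ have as rows a fixed multiset of $n$ candidates, and put $\Phi(Y)=\log\det(Y^\top Y+\varepsilon^2I)$. Expand in principal minors of $YY^\top$. Minors with a repeated candidate vanish, so

$$\mathbb E\,e^{\Phi(Y)}\le e^{-(1-7\varepsilon)n}(1+\varepsilon)^n,\qquad\text{and hence}\qquad\mathbb E\,\Phi(Y)\le-(1-8\varepsilon)n.$$

*All selections at once.* Let the vector $c_j$ have multiplicity $m_j\ge1$ in $Y$, and let $M=Y^\top Y+\varepsilon^2I$. The gradient of $\Phi$ in $c_j$ is $2m_jM^{-1}c_j$. Its squared norm is at most $4m_j/\varepsilon^2$, because $m_jc_j^\top M^{-1}c_j\le1$. So $\Phi$ is $(2\sqrt n/\varepsilon)$-Lipschitz in these vectors.

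Each column of $O_{u,b}$ occurs in at most $R$ matrices $F_{v,a}$. The list of candidates is therefore $\sqrt{2R}$-Lipschitz in the rotations. By Fact 4,

$$\mathbb P\big(\Phi(Y)>-(1-9\varepsilon)n\big)\le\exp\Big(-\frac{(d-2)\varepsilon^4n}{192R}\Big).$$

There are at most $2^{(R+1)n}$ multisets. For a large constant $d$, with probability $1-o(1)$ all of them satisfy $\Phi(Y)\le-(1-9\varepsilon)n$.

Rational rotations are dense. Replace each rotation by a nearby member of a fixed finite set of rational rotations, so that each candidate moves by at most $\varepsilon^2/2$. All entries now have a constant common denominator $\Delta$, and $\Phi(Y)\le-(1-10\varepsilon)n$.

Finally, given $W$ with unit rows, let $Y$ consist of the nearest signed candidates. Signs do not affect $\Phi$. The Lipschitz bound gives

$$\log\det W^\top W\le\Phi(W)\le\Phi(Y)+\frac{2\sqrt n}\varepsilon\|W-Y\|_F\le\Phi(Y)+\varepsilon n+\varepsilon^{-3}\|W-Y\|_F^2.$$

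This proves (15). ■

## Appendix B: Useful Theorems

*Fact 1 (volume sampling [23]):* Suppose finitely many unit vectors and nonnegative weights satisfy $\sum_\omega\nu_\omega q_\omega q_\omega^\top=I_n$. The numbers $\det(q_\omega:\omega\in\mathcal J)^2\prod_{\omega\in\mathcal J}\nu_\omega$ form a distribution on $n$-subsets $\mathcal J$, which can be sampled in polynomial time. For any set $F$ of items, $\mathbb P(F\subseteq\mathcal J)$ equals $\prod_{\omega\in F}\nu_\omega$ times the Gram determinant of $(q_\omega)_{\omega\in F}$. That determinant is at most one, and equals one when $|F|=1$.

*Fact 2 (regret bounds [24], [25]):* Over $T$ rounds, exponential weights on $M$ experts with losses in $[-B,B]$ has regret at most $B\sqrt{2T\log M}$. Projected online gradient descent on a compact convex set of diameter $D$, with convex losses whose subgradients have norm at most $G$, has regret at most $DG\sqrt T$. Both bounds hold for adaptively chosen losses.

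*Fact 3 (Label Cover [21], [22]):* For each $\gamma_0>0$ there are constants $R,d_1,d_2$ such that the following is NP-hard. The input is a bipartite graph $(\mathcal V,\mathcal U,\mathcal E)$, with degree $d_1$ on $\mathcal V$ and $d_2$ on $\mathcal U$, and maps $\pi_{vu}:[R]\to[R]$. An edge $vu$ is satisfied if $\pi_{vu}$ sends the label of $v$ to the label of $u$. One must distinguish instances where all edges can be satisfied from those where at most a $\gamma_0$ fraction can.

*Fact 4 (concentration [26, Thm. 5.17]):* Let $\Phi$ be $L$-Lipschitz on a product of groups $SO(n_i)$, with all $n_i\ge d$, for the $\ell_2$-sum of Frobenius distances. Under Haar measure, $\mathbb P(\Phi\ge\mathbb E\Phi+t)\le\exp(-(d-2)t^2/(24L^2))$.

*Fact 5 (sampling without replacement [27, Thm. 4]):* The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
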